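# The Cost of Several Basic Theorems for Subdifferentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu proved that the local and nonlocal fuzzy sum rules, a multidirectional mean value inequality and an extremal principle are equivalent. We show that this equivalence cannot be made efficient. In an infinite dimensional Hilbert space, for two summands and normalized data, we count the exact proximal evaluations needed to find the points and subgradients in these theorems to accuracy $\varepsilon$. For deterministic and randomized algorithms alike, the Lipschitz local rule at a global minimizer costs $\Theta(\varepsilon^{-2})$. The nonlocal rule, with its value condition read as descent from the starting point, costs $\Theta(\varepsilon^{-2}e^{2/\varepsilon})$, even if that point minimizes the sum. Its cost falls to $\Theta(\varepsilon^{-4})$ when the estimate on the size of the subgradients is dropped, and to $\Theta(\varepsilon^{-3})$ when one summand is $1$-Lipschitz. A quantitative form of the mean value inequality costs $\Theta(\varepsilon^{-4})$, and the general local rule has no finite cost.

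**Keywords:** Subdifferentials, fuzzy sum rules, mean value inequalities, proximal mappings, oracle complexity.

**AMS (2020) subject classification:** Primary 49J52; Secondary 90C26, 90C60.

## 1 Introduction

A fuzzy sum rule asserts that there are nearby points at which the subgradients of the summands almost cancel. Zhu [13] showed that three such rules are equivalent to each other, to the Clarke–Ledyaev mean value inequality [4] and to the extremal principle; see also Ioffe [6] and Lassonde [8]. His new implication leads from the Lipschitz local rule to the nonlocal rule of [14]. The latter applies to lower semicontinuous functions that are bounded below. It also contains a *size estimate*, going back to Borwein and Zhu [2]: the distance between the points times the norm of the subgradients is small.

We ask how much of this equivalence survives when the points have to be found. The classical proofs minimize perturbed functions, so we allow an algorithm to minimize either summand plus any positive multiple of a squared distance, exactly and globally, in one step. We determine the number of steps required, up to absolute constants, in the parameter ranges of Theorem 2.1. It is quadratic for the Lipschitz local rule and exponential for the nonlocal rule. The exponential is caused by the size estimate alone, and it remains when a global minimizer of the sum is supplied. We treat two summands in Hilbert space and do not consider the extremal principle.

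Section 2 gives the result and compares it with known complexity bounds. Section 3 proves it.

## 2 The Main Result and its Consequences

### 2.1 The main result

Let $H$ be an infinite dimensional real Hilbert space. The positive numbers $\delta$, $\varepsilon$ and $\gamma$ are tolerances for points, subgradients and function values; $\gamma=\infty$ is allowed. The numbers $L,\Delta>0$ bound a Lipschitz constant and an initial gap. We write $A\asymp B$ if $A/B$ lies between two positive absolute constants.

**Theorem 2.1** *There is an absolute constant $C$ for which the following hold.*

*a. If $L\ge C\varepsilon$, the Lipschitz local fuzzy sum rule has cost $\asymp L^2/\varepsilon^2$.*

*b. Put $\Gamma=\gamma(e^{\Delta/\gamma}-1)$, with $\Gamma=\Delta$ if $\gamma=\infty$. If $\gamma\ge\delta\varepsilon$ and $\Gamma\ge C\delta\varepsilon$, the nonlocal fuzzy sum rule has cost $\asymp \Gamma^2/(\delta\varepsilon)^2$.*

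*c. If $\Delta\ge L\delta$ and $L/\varepsilon\ge C\log^{5/2}(2\Delta/(L\delta))$, the nonlocal fuzzy sum rule with $\gamma=\infty$, restricted to $L$-Lipschitz $f_1$, has cost $\asymp \Delta L/(\delta\varepsilon^2)$.*

*d. If $\Delta\ge C\delta\varepsilon$, the multidirectional mean value inequality has cost $\asymp\Delta^2/(\delta\varepsilon)^2$.*

*e. If $\gamma\le\Delta/4$, the local fuzzy sum rule has infinite cost.*

We now define these terms. Let $D_\beta$ be any of the smooth subdifferentials of [13], from the proximal to the Gateaux one. Thus $x^*\in D_\beta f(x)$ if $f(x)$ is finite and $f-\psi$ has a local minimum at $x$ for some locally Lipschitz $\beta$-smooth $\psi$ with $\nabla\psi(x)=x^*$. Affine functions and multiples of squared distances are smooth in each of these senses, and
$$
x^*\in D_\beta f(x)\ \Longrightarrow\ \langle x^*,w\rangle\le\liminf_{\theta\downarrow0}\frac{f(x+\theta w)-f(x)}{\theta}\quad(w\in H).\tag{1}
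$$

**Definition 2.2** A function $f:H\to\mathbb R\cup\{+\infty\}$ is *admissible* if it is lower semicontinuous, bounded below and finite at $0$, and if $f+\|\cdot-y\|^2/(2\lambda)$ attains its minimum for all $y\in H$ and $\lambda>0$. A *call* to $f$ at $(y,\lambda)$ returns this minimum, the set of all minimizers, $f(y)$ and $D_\beta f(y)$.

An *algorithm* knows the parameters of the problem. It chooses its calls and its output as functions of the earlier answers and a random seed. We assume only that, for each input, they are measurable in the seed. The *cost* of a problem is the least $n$ such that some algorithm making at most $n$ calls is correct with probability at least $1/2$ on every input.

All input functions below are admissible. Put
$$
\operatorname{gap}(f_1,f_2)=\sum_{i=1}^2\big(f_i(0)-\inf f_i\big),\qquad
\Lambda(f_1,f_2)=\lim_{\eta\downarrow0}\ \inf_{\|x_1-x_2\|\le\eta}\big(f_1(x_1)+f_2(x_2)\big).
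$$
A *$(\delta,\varepsilon)$-witness* consists of points $x_i$ and subgradients $x_i^*\in D_\beta f_i(x_i)$, $i=1,2$, with
$$
\|x_1-x_2\|<\delta,\qquad\|x_1^*+x_2^*\|\le\varepsilon .
$$

**Definition 2.3** In the *nonlocal fuzzy sum rule* the input is a pair with $\operatorname{gap}(f_1,f_2)\le\Delta$. The output is a $(\delta,\varepsilon)$-witness such that
$$
\|x_1-x_2\|\max(\|x_1^*\|,\|x_2^*\|)<\gamma,\tag{2}
$$
$$
f_1(x_1)+f_2(x_2)\le f_1(0)+f_2(0).\tag{3}
$$

**Definition 2.4** In the *local fuzzy sum rule* the input satisfies $\operatorname{gap}(f_1,f_2)\le\Delta$ and $f_1(0)+f_2(0)=\Lambda(f_1,f_2)$. In the *Lipschitz local fuzzy sum rule* we assume instead that $f_1$ is $L$-Lipschitz and $0$ minimizes $f_1+f_2$ on $H$. In both cases the output is a $(\delta,\varepsilon)$-witness with $\|x_i\|\le\delta$ and $|f_i(x_i)-f_i(0)|\le\gamma$.

**Definition 2.5** In the *multidirectional mean value inequality* the algorithm is told a nonempty bounded closed convex set $Y$ and a number $r$ with $|r|\le\Delta$. The input $f$ satisfies $f(0)-\inf f\le\Delta$, and $f(x)>f(0)+r$ whenever $d(x,Y)<\delta$. Write $[0,Y]=\bigcup_{0\le\theta\le1}\theta Y$. The output is a point $x$ with $d(x,[0,Y])<\delta$ and an $x^*\in D_\beta f(x)$ such that
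$$
r\le\langle x^*,y\rangle+\varepsilon\|y\|\qquad(y\in Y).
$$

**Remark 2.6** The upper bounds are attained by deterministic algorithms that use one arbitrary minimizer per call and work in every Hilbert space. The lower bounds hold for every fixed positive probability of success. For deterministic algorithms, those in a–d hold already in finite dimension proportional to the bound. All the hard functions are Lipschitz, and in a and c both summands are $L$-Lipschitz. In a, b and e their sum has a global minimum at $0$. No lower bound uses (3).

### 2.2 A single tolerance

The statements in [13] use one tolerance throughout. In that case we obtain the following.

**Corollary 2.7** *Let $L=\Delta=1$ and $\delta=\gamma=\varepsilon$, with $\varepsilon$ sufficiently small. Up to absolute constants, the costs are as follows.*

| Problem | Cost |
|---|---|
| Lipschitz local rule | $\varepsilon^{-2}$ |
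| Nonlocal rule with $f_1$ $1$-Lipschitz | $\varepsilon^{-3}$ |
| Nonlocal rule without (2) | $\varepsilon^{-4}$ |
| Mean value inequality | $\varepsilon^{-4}$ |
| Nonlocal rule | $\varepsilon^{-2}e^{2/\varepsilon}$ |
| Local rule | $\infty$ |

Only the second line needs a comment. There a witness has $\|x_i^*\|\le2$, so (2) is obtained by applying Theorem 2.1c with $\delta=\varepsilon/2$.

In place of (3), the nonlocal rule of [13] requires $f_1(x_1)+f_2(x_2)<\Lambda(f_1,f_2)+\varepsilon$. This follows from (3) when $f_1(0)+f_2(0)<\Lambda(f_1,f_2)+\varepsilon$. Our hard pairs satisfy $f_1(0)+f_2(0)=\Lambda(f_1,f_2)$. Hence, from such a starting point, the full conclusion in [13] also has cost $\asymp\varepsilon^{-2}e^{2/\varepsilon}$. The exponential therefore does not come from the difficulty of global minimization.

### 2.3 Complexity bounds in optimization

Lower bounds in oracle models originate with Nemirovski and Yudin [10]. Carmon, Duchi, Hinder and Sidford [3] proved that the order $\varepsilon^{-2}$ is optimal for finding a stationary point of a function with Lipschitz gradient. Proximal oracles are covered by Woodworth and Srebro [11] for convex summands, and by Han, Xie and Zhang [5] for smooth summands. Kornowski and Shamir [7] showed that local information about a Lipschitz function gives no dimension-free bound for approaching a point with a small subgradient. Their result does not apply to proximal calls, which are global.

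On the algorithmic side, Böhm and Wright [1] obtained $O(\varepsilon^{-3})$ for a two-point criterion like our witness condition, with one smooth and one Lipschitz weakly convex term. Theorem 2.1c shows that the exponent $3$ is optimal for general Lipschitz summands, even when both proximal mappings are available for all step sizes. Our examples are not weakly convex, so we make no claim about that smaller class. We know of no earlier sharp bounds for the problems of Theorem 2.1.

## 3 Proof of Theorem 2.1

The upper bounds use the familiar step of averaging two proximal points; compare [9, 12]. With a fixed penalty parameter its analysis is standard. To obtain (2) at the optimal cost we let the parameter *decrease* linearly.

The lower bounds use the method of [3, 10, 11], in which a chain of orthogonal directions is revealed one call at a time. We add two devices. A concave ridge prevents global proximal calls from looking ahead in the chain. A binary tree allows a long chain to have a small Lipschitz constant.

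### 3.1 Upper bounds for the sum rules

For a pair of points write $S=f_1(x_1)+f_2(x_2)$ and $d=\|x_1-x_2\|$. A *round with parameter $\mu>0$* calls both functions at $(y,1/\mu)$, where $y=(x_1+x_2)/2$. It replaces $x_i$ by a minimizer $x_i'$ and records
$$
x_i^*=\mu(y-x_i')\in D_\beta f_i(x_i'),\qquad g=\|x_1^*+x_2^*\|.
$$
Comparing $x_i'$ with $x_i$, adding, and using the parallelogram law gives
$$
S'+\frac{\mu d'^2}{4}+\frac{g^2}{4\mu}\le S+\frac{\mu d^2}{4}.\tag{4}
$$
The midpoint moves by $g/(2\mu)$, and
$$
\|x_1^*-x_2^*\|=\mu d',\qquad\max_i\|x_i^*\|\le(\mu d'+g)/2.\tag{5}
$$
We always start from $(0,0)$, where $S=S_0:=f_1(0)+f_2(0)$. The parameter never increases, so (3) holds after every round.

**Parts a and c.** Keep $\mu$ fixed and put $\Delta_0=S_0-\inf(f_1+f_2)$. Since $f_1$ is $L$-Lipschitz,
$$
S+\mu d^2/4\ge S_0-\Delta_0-Ld+\mu d^2/4\ge S_0-\Delta_0-L^2/\mu .
$$
By (4), the sum of $g^2$ over all rounds is at most $4\mu\Delta_0+4L^2$. We stop when $g\le\varepsilon$, which happens within
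$$
n=1+(4\mu\Delta_0+4L^2)/\varepsilon^2
$$
rounds. Then $\|x_1^*\|\le L$, and (5) gives $\mu d\le2L+\varepsilon\le3L$. For part c, take $\mu=4L/\delta$ and use $\Delta_0\le\Delta$ and $L\delta\le\Delta$.

In part a we have $\Delta_0=0$, so $n$ does not depend on $\mu$. Every round has $g\le2L$, whence the output satisfies $\|x_i\|\le(n+2)L/\mu$. The minimality of $0$ and (3) give
$$
-L\|x_2\|\le f_2(x_2)-f_2(0)\le L\|x_1\|.
$$
A sufficiently large $\mu$, depending only on $L,\delta,\varepsilon,\gamma$, meets all the requirements.

**Part b when $\Delta\le\gamma/4$.** Fix $\mu=5\Delta/\delta^2$. Since $S\ge S_0-\Delta$, after any number of rounds we have
$$
\frac{\mu d^2}{4}+\frac1{4\mu}\sum g^2\le\Delta .
$$
Thus $d<\delta$ throughout, and $g\le\varepsilon$ within $1+20\Delta^2/(\delta\varepsilon)^2$ rounds. At that point
$$
d\max_i\|x_i^*\|\le\mu d^2/2+d\varepsilon/2<2\Delta+\delta\varepsilon/2\le\gamma .
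$$
As $\Delta\le\Gamma$, this proves the bound.

**Part b when $\Delta>\gamma/4$.** Put
$$
\sigma=\frac{\varepsilon^2}{2\gamma},\qquad j_0=\Big\lceil\frac{4\gamma^2}{\delta^2\varepsilon^2}\Big\rceil,\qquad n=\big\lceil j_0e^{3+2\Delta/\gamma}\big\rceil .
$$
Perform rounds with parameters $\sigma j$ for $j=n,n-1,\dots,j_0$, and stop at the first correct output. Let $S_j,d_j,g_j$ be the quantities produced in round $j$. Set $\Psi_j=S_j+\sigma(j-1)d_j^2/4$ and $\Psi_{n+1}=S_0$. With $w_j=d_j\varepsilon/(2\gamma)$, inequality (4) becomes
$$
\Psi_{j+1}-\Psi_j\ge\frac{\sigma d_j^2}{4}+\frac{g_j^2}{4\sigma j}=\frac\gamma2\Big(w_j^2+\frac{g_j^2}{j\varepsilon^2}\Big).
$$
If round $j$ fails, one of the following occurs:

- $g_j>\varepsilon$.
- $d_j\ge\delta$, in which case $jw_j^2\ge1$ because $j\ge j_0$.
- $g_j\le\varepsilon$ and (2) fails. Then (5) gives $jw_j^2+w_j\ge1$, and hence $jw_j^2\ge1-j^{-1/2}$.

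In each case $\Psi_{j+1}-\Psi_j\ge\frac\gamma2(j^{-1}-j^{-3/2})$. If all rounds failed, we would get the contradiction
$$
\Delta\ge\Psi_{n+1}-\Psi_{j_0}\ge\frac\gamma2\Big(\log\frac{n+1}{j_0}-3\Big)>\Delta .
$$
Finally, $j_0\le5\gamma^2/(\delta\varepsilon)^2$ and $\gamma e^{\Delta/\gamma}\le5\Gamma$, so $n=O(\Gamma^2/(\delta\varepsilon)^2)$. ∎

### 3.2 Two chains

**Definition 3.1** Let $K\ge1$. A *$K$-chain of length $T$* consists of numbers $c_1,\dots,c_T\ge2$ and functions $0\le Q^1\le\dots\le Q^T$ on $\mathbb R^T\times[0,\infty)$ that vanish at the origin and have these properties.

(Q1) $Q^m(z,s)$ depends only on $z_1,\dots,z_m$ and $s$. It is $c_k$-Lipschitz in $z_k$, $K$-Lipschitz in $z$ for the Euclidean norm, and $K^2$-Lipschitz in $s$.

(Q2) Let $m\le n$. If $|z_k|\le c_ks$ for all $k\ge m$, then $Q^n(z,s)=Q^m(z,s)$. If $|z_k|\le1$ for all $k\ge m$, then $Q^n(z,0)=Q^m(z,0)$.

(Q3) If $0<s\le1$ and $|z_T|\le c_Ts$, there is a unit vector $w$ with $Q^T(z+\theta w,s)\ge Q^T(z,s)+\theta$ for all small $\theta>0$.

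**Lemma 3.2** *(i) If $6T\le K^2$, there is a $K$-chain of length $T$ with $Q^T(z,s)\le K^2s$.*

*(ii) If $T=2^{h+1}-1$ for an integer $h\ge0$ with $32(h+1)^5\le K^2$, there is a $K$-chain of length $T$ with $Q^T\le1000T$.*

**Proof.** Both chains come from one construction. Number the nodes of a rooted forest $1,\dots,T$ in postorder, so that the subtree of $k$ is an interval of integers ending at $k$. Give node $k$ a weight $a_k>0$, let $W_k$ be the total weight of its subtree, and put $c_k=2W_k/a_k$. We assume
$$
a_n\le W_{n-1}\quad(2\le n\le T),\qquad c_k\le a_k/3\quad(1\le k\le T).\tag{6}
$$
Let $R_n$ be the set of nodes $k\le n$ that have no parent in $\{1,\dots,n\}$, with $R_0=\emptyset$. Their subtrees partition $\{1,\dots,n\}$ into intervals. Consequently, for $n\ge1$,
$$
\sum_{k\in R_n}W_k=\sum_{k\le n}a_k,\qquad n\in R_n\subset R_{n-1}\cup\{n\},\qquad R_j=R_n\cap[1,j]\ \ (j\in R_n).\tag{7}
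$$
Writing $\varphi_k=\min(|z_k|/a_k,1)$, define
$$
P_n(z)=\sum_{k\in R_{n-1}}W_k(2\varphi_k-1)+a_n\varphi_n,\qquad G^m=\max_{n\le m}P_n .
$$
Then $G^m(0)=0$ and $0\le G^m\le\sum_k a_k$. Each $P_n$ is $c_k$-Lipschitz in $z_k$ and involves only the variables indexed by $R_{n-1}\cup\{n\}$. We need two further facts.

*Fact 1. If $|z_k|\le a_k/3$ for all $k\ge m$, then $G^n(z)=G^m(z)$ for all $n\ge m$.*

Let $n>m$. Each term of $P_n$ with $k\in R_{n-1}$ and $k\ge m$ is at most $-W_k/3$. One of them has $k=n-1$, and $a_n\varphi_n\le W_{n-1}/3$. Let $j$ be the largest element of $R_{n-1}$ below $m$, or $0$ if there is none. By (7),
$$
P_n\le\sum_{k\in R_j}W_k(2\varphi_k-1)\le P_{j+1}\le G^m .
$$

*Fact 2. If $|z_T|<a_T$, then $G^T$ increases at rate at least $1$ from $z$ in some signed coordinate direction.*

Let $n$ be the largest index with $P_n(z)=G^T(z)$. Suppose that $\varphi_k=1$ for all $k\in R_{n-1}\cup\{n\}$. Then $n<T$, and (7) gives $P_{n+1}\ge\sum_{k\le n}a_k=P_n$, a contradiction. So $|z_k|<a_k$ for some $k$ in this set. Increasing $|z_k|$ increases $P_n$ at rate $1$ or $c_k$, which proves Fact 2.

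(i) Take $T$ isolated nodes of weight $6$. Then $c_k=2$ and (6) holds. Put $Q^m(z,s)=sG^m(z/s)$ for $s>0$ and $Q^m(z,0)=0$. Explicitly,
$$
Q^m(z,s)=\max_{n\le m}\Big[\sum_{k<n}\big(2\min(|z_k|,6s)-6s\big)+\min(|z_n|,6s)\Big].
$$
This function is $2\sqrt T$-Lipschitz in $z$ and $6T$-Lipschitz in $s$. This gives (Q1) and the stated bound, while Facts 1 and 2 give (Q2) and (Q3).

(ii) Take the complete binary tree of height $h$, and give each node $k$ of height $j$ the weight $a_k=500\cdot2^j/(j+1)^2$. Then
$$
W_k=500\cdot2^j\sum_{i=0}^j(i+1)^{-2}\in[500\cdot2^j,1000\cdot2^j],\qquad c_k\le4(j+1)^2 .
$$
The second part of (6) follows from $(j+1)^4\le41\cdot2^j$. The first part is clear when $n$ is a leaf. If $n$ has height $j\ge1$, then $n-1$ is a child of $n$, and $W_{n-1}\ge500\cdot2^{j-1}\ge a_n$.

Every element of $R_{n-1}$ is a child of $n$ or of an ancestor of $n$. Hence $|R_{n-1}|\le2h$, and
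$$
\sum_{k\in R_{n-1}\cup\{n\}}c_k^2\le32(h+1)^5\le K^2.\tag{8}
$$
Put $Q^m(z,s)=G^m(\tilde z)$, where $\tilde z_k=\big(|z_k|-c_k(s-1)_+\big)_+$. Applying (8) to each $P_n$ gives (Q1). If $|z_k|\le c_ks$, then $\tilde z_k\le c_k\le a_k/3$. Also $Q^m(z,s)=G^m(z)$ for $s\le1$. Facts 1 and 2 now give (Q2) and (Q3). Finally, $Q^T\le W_T\le1000T$. ∎

### 3.3 Hiding a chain from the proximal mapping

Fix a $K$-chain and a number $\tau>0$ such that
$$
Q^T(z,s)\le K\tau\qquad(0\le s\le\tau/K).\tag{9}
$$
For the chain of Lemma 3.2(i) this holds for every $\tau$. Put $b=5K\tau$, fix $M\ge b$, and define
$$
F^m(r,z)=-3Kr-Q^m(z,r/K),\qquad
v(r)=\begin{cases}b(2r/\tau-1),&0\le r\le\tau,\\ \min\{b(1+\log(r/\tau)),M\},&r\ge\tau.\end{cases}
$$
By (Q1), the difference quotients of $F^m$ in $r$ lie in $[-4K,-2K]$. By (9),
$$
-4K\tau\le F^m(r,z)\le-3Kr\qquad(0\le r\le\tau).\tag{10}
$$

Fix a unit vector $u_0$. Vectors $u_1,\dots,u_T$ completing it to an orthonormal system will be chosen later. Write $t(x)=\langle x,u_0\rangle$ and $z_k(x)=\langle x,u_k\rangle$. Our inputs are the pairs $(f_1,f^m)$, where
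$$
f_1(x)=11K|t(x)|,\qquad f^m(x)=\min\Big\{F^m\big(\min(|t(x)|,\tau),z(x)\big),\ -v(|t(x)|)\Big\}.
$$
Call $x$ *inner* for $f^m$ if the first term in this minimum is strictly smaller than the second, and *outer* otherwise. The definitions and (10) give the following properties.

(H1) The function $f^m$ is $10K$-Lipschitz, with $f^m(0)=0$ and $f^m\ge-M$. Both $f_1$ and $f^m$ depend on finitely many coordinates and are admissible, and $\operatorname{gap}(f_1,f^m)\le M$.

(H2) For the chain of Lemma 3.2(i), $f^m$ vanishes where $t=0$. Hence $f_1+f^m\ge0$, and $0$ is a global minimizer.

(H3) The inner points form an open subset of $\{|t|<\tau\}$, on which $f^m=F^m(|t|,z)$. At outer points, $|t|\ge\tau/2$ and $f^m\le-3b/10$.

(H4) If $t(x)=0$, then $D_\beta f^m(x)=\emptyset$. Indeed, $f^m$ decreases from $x$ at rate at least $2K$ in both directions $\pm u_0$, which is incompatible with (1).

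Let $\rho(y,\lambda)=\min(\lambda,|t(y)|/K)$ if $t(y)\ne0$, and $\rho(y,\lambda)=\min(\lambda,1)$ otherwise. This number is positive and does not depend on $u_1,\dots,u_T$.

**Lemma 3.3** *If $|z_k(y)|\le\rho(y,\lambda)$ for all $k\ge m$, then a call at $(y,\lambda)$ has the same answer for all of $f^m,\dots,f^T$.*

**Proof.** Let $n\ge m$, so that $f^n\le f^m$. We first observe that
$$
|z_k(x)|\le c_k|t(x)|/K\ \text{ for all }k\ge m\quad\Longrightarrow\quad f^n(x)=f^m(x).\tag{11}
$$
For $|t(x)|<\tau$ this is (Q2). For $|t(x)|\ge\tau$ both values equal $-v(|t(x)|)$.

If $t(y)\ne0$, then (11) applies throughout a neighborhood of $y$, because $c_k\ge2$. If $t(y)=0$, we use the second part of (Q2) and (H4). In either case $f^n$ and $f^m$ have the same value and the same subdifferential at $y$.

Now let $x$ minimize $f^n+\|\cdot-y\|^2/(2\lambda)$. We claim that $f^n(x)=f^m(x)$. If $x$ is outer for $f^n$, this follows from $F^n\le F^m$.

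Suppose that $x$ is inner. Since $f^n$ is even in $t$, we have $t(x)t(y)\ge0$; otherwise reflection would improve $x$. By symmetry we may assume that both numbers are nonnegative. Moving $x$ along $u_0$ decreases $f^n$ at rate at least $2K$, so minimality gives
$$
t(x)\ge t(y)+2K\lambda\ge2K\lambda .
$$
The function $f^n$ is $c_k$-Lipschitz along $u_k$, so minimality also gives $|z_k(x)-z_k(y)|\le c_k\lambda$. For $k\ge m$ we obtain
$$
|z_k(x)|\le\lambda+c_k\lambda\le2c_k\lambda\le c_kt(x)/K ,
$$
and (11) proves the claim.

The claim and the inequality $f^n\le f^m$ show that the two minimization problems have the same minimum and the same minimizers. ∎

**Proposition 3.4** *Let $\alpha>0$, and let an algorithm make fewer than $T$ calls on each of the pairs above. Then $u_1,\dots,u_T$ can be chosen so that the following holds with probability at least $1-\alpha$: if the output on $(f_1,f^T)$ is a $(K,1/2)$-witness, then $t(x_1)=0$ and $x_2$ is outer.*

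*In particular, if $\tau\ge2K$, the output is such a witness with probability at most $\alpha$.*

**Proof.** We may assume that exactly $T-1$ calls are made. Regard the output point $x_2$ as a final call at $(x_2,1)$.

Let $(y_1,\lambda_1)$ be the first call, which does not depend on the input. For $m\ge2$, let $(y_m,\lambda_m)$ be the $m$-th call on the input $(f_1,f^{m-1})$. It depends only on the seed and on $u_0,\dots,u_{m-1}$.

We choose the vectors inductively. Given $u_0,\dots,u_{m-1}$, take an orthonormal sequence $(e_j)$ orthogonal to them. For every seed and every $l\le m$, Bessel's inequality gives $\langle y_l,e_j\rangle\to0$. We can therefore take $u_m=e_j$ with $j$ so large that
$$
\mathbb P\big(|\langle y_l,u_m\rangle|>\rho(y_l,\lambda_l)\text{ for some }l\le m\big)\le\alpha/T .
$$
Then, with probability at least $1-\alpha$,
$$
|z_k(y_l)|\le\rho(y_l,\lambda_l)\qquad(1\le l\le k\le T).\tag{12}
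$$
For a deterministic algorithm one can instead choose $u_m$ orthogonal to $u_0,\dots,u_{m-1},y_1,\dots,y_m$. This requires only $\dim H\ge2T+1$.

Assume (12). Suppose that $m<T$ and that the runs on $f^m,\dots,f^T$ all begin with the same calls, at $(y_l,\lambda_l)$ for $l\le m$. This is true for $m=1$. By Lemma 3.3 they receive the same answers, so they all make the same next call, at $(y_{m+1},\lambda_{m+1})$. By induction, the output on $f^T$ has $x_2=y_T$.

Suppose that this output is a $(K,1/2)$-witness. By (1), $x_1^*$ is a multiple of $u_0$ and $\|x_2^*\|\le10K$. If $t(x_1)\ne0$, then $\|x_1^*\|=11K$, which is impossible. Thus $t(x_1)=0$, and (H4) gives $0<|t(x_2)|<K$.

By (12), $|z_T(x_2)|\le|t(x_2)|/K$. If $x_2$ were inner, (Q3) and (1) would give a unit vector $w\perp u_0$ with $\langle x_2^*,w\rangle\le-1$. This would force $\|x_1^*+x_2^*\|\ge1$. Hence $x_2$ is outer. The last assertion follows from $\tau/2\le|t(x_2)|<K$. ∎

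### 3.4 Lower bounds for the sum rules

Replacing each input function $f$ by $pf(\cdot/q)$, with $p,q>0$, does not change the cost if the parameters are changed to
$$
(q\delta,\ p\varepsilon/q,\ pL/q,\ p\Delta,\ p\gamma).
$$
In each case below we specify a number $K$ that is invariant under this change. We then normalize so that $\delta=K$ and $\varepsilon=1/2$. Except in part c, we use the chain of Lemma 3.2(i) with $T=\lfloor K^2/6\rfloor$. Properties (H1) and (H2) will show that all the pairs $(f_1,f^m)$ are legitimate inputs.

**Part a.** Take $K=L/(22\varepsilon)$, so that $L=11K$ after normalization. Set $\tau=2K$ and $M=b$. By Proposition 3.4, the cost is at least $T\asymp L^2/\varepsilon^2$.

**Part b.** If $\Delta<\gamma$, take $K=\Delta/(20\delta\varepsilon)$, $\tau=2\delta$ and $M=\Delta$. After normalization $\tau=2K$ and $b=\Delta$, so Proposition 3.4 shows that the cost is at least $T$. Here $\Gamma\le(e-1)\Delta$, and thus $K\ge\Gamma/(35\delta\varepsilon)$.

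If $\Delta\ge\gamma$, take
$$
\tau=\delta e^{1-\Delta/\gamma},\qquad K=\frac{\gamma}{10\varepsilon\tau}\ge\frac{\Gamma}{35\delta\varepsilon},\qquad M=\Delta .
$$
After normalization $b=\gamma$, and $v$ first reaches $M$ at $r=\delta$. Its right derivative therefore satisfies
$$
r\,v'_+(r)\ge\gamma\qquad(\tau/2\le r<\delta).
$$
Consider a witness with $t(x_1)=0$ and $x_2$ outer. The number $r=|t(x_2)|$ lies in $[\tau/2,\delta)$. Since $f^T\le-v(|t|)$ with equality at $x_2$, (1) gives $\|x_2^*\|\ge v'_+(r)$. Hence
$$
\|x_1-x_2\|\,\|x_2^*\|\ge r\,v'_+(r)\ge\gamma ,
$$
which violates (2). By Proposition 3.4 the cost is again at least $T$. In both cases $T\ge\lfloor\Gamma^2/(7350\,\delta^2\varepsilon^2)\rfloor$.

**Part c.** Put $\kappa=L/\varepsilon$, $D=\Delta/(L\delta)\ge1$ and $K=\kappa/22$. After normalization $L=11K$ and $\Delta=11K^2D$.

Let $h$ be the largest integer for which $T=2^{h+1}-1$ satisfies $5000T\le\Delta$. For large $C$ we have $h\ge0$, and so
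$$
T\ge\Delta/15000\asymp\kappa^2D,\qquad h+1\le2\log_2\kappa+\log_2D .
$$
The hypothesis $\kappa\ge C\log^{5/2}(2D)$, with $C$ large, gives $32(h+1)^5\le K^2$. We may thus use the chain of Lemma 3.2(ii).

Set $\tau=\Delta/(5K)$ and $M=b=\Delta$. Then $1000T\le K\tau$, which gives (9), and $\tau\ge2K$. By Proposition 3.4 the cost is at least $T$. This is the required bound, since $\kappa^2D=\Delta L/(\delta\varepsilon^2)$.

**Part e.** Let $K\ge3$ be arbitrary. After normalization, set $\tau=\Delta/(5K)$ and $M=b=\Delta$. By (H3), an outer point has $f^T\le-3\Delta/10<-\gamma$, so it cannot be the point $x_2$ of a correct output. The cost is therefore at least $\lfloor K^2/6\rfloor$ for every $K$. ∎

### 3.5 The mean value inequality

**Upper bound.** We adapt the passage from the nonlocal rule to the mean value inequality in [13, 14], without using (2). Put $f_1=f$ and
$$
f_2(u)=\min\{-r\theta:\ 0\le\theta\le1,\ u\in\theta Y\},
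$$
with $f_2=+\infty$ outside $[0,Y]$. The set of pairs $(u,\theta)$ occurring here is closed and convex. Hence $f_2$ is convex, lower semicontinuous and admissible, and it is known to the algorithm. Moreover, $f_2(0)\le0$ and $\operatorname{gap}(f_1,f_2)\le2\Delta$.

Section 3.1, with $\gamma=\infty$, gives a $(\delta,\varepsilon)$-witness satisfying (3) in $O(\Delta^2/(\delta\varepsilon)^2)$ calls. Choose $\theta$ with $x_2\in\theta Y$ and $f_2(x_2)=-r\theta$. If $\theta=1$, then $d(x_1,Y)<\delta$ and $f(x_1)\le f(0)+r$, contrary to the hypothesis. Hence $\theta<1$.

For $y\in Y$ and small $\eta>0$ we have $x_2+\eta y\in(\theta+\eta)Y$, so $f_2(x_2+\eta y)\le f_2(x_2)-r\eta$. By (1), $\langle x_2^*,y\rangle\le-r$. It follows that $\langle x_1^*,y\rangle\ge r-\varepsilon\|y\|$, and $(x_1,x_1^*)$ is a correct output.

**Lower bound.** Take $K=\Delta/(40\delta\varepsilon)$ and normalize so that $\delta=K$ and $\varepsilon=1/4$. Then $\Delta=10K^2$. Use the chain of Lemma 3.2(i) with $T=\lfloor K^2/6\rfloor$, $\tau=2K$ and $M=b=\Delta$. Put
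$$
Y=\{y:\ t(y)=0,\ \|y\|\le2\Delta\},\qquad r=-\Delta/2 .
$$
Where $|t|<K$ we have $f^m\ge-4K|t|>r$, so every $f^m$ is a legitimate input.

Let $(x,x^*)$ be a correct output. Then $|t(x)|<K$, and the component of $x^*$ orthogonal to $u_0$ has norm at most $\varepsilon+|r|/(2\Delta)=1/2$. Since $\|x^*\|\le10K$, the choices
$$
x_1=x-t(x)u_0,\quad x_1^*=-\langle x^*,u_0\rangle u_0,\quad x_2=x,\quad x_2^*=x^*
$$
form a $(K,1/2)$-witness for the pair $(11K|t|,f^m)$. By Proposition 3.4, at least $T\asymp\Delta^2/(\delta\varepsilon)^2$ calls are needed. This proves part d and completes the proof of Theorem 2.1. ∎
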